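# The Range of the Wasserstein Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which finite metric spaces arise when the $\ell^1$-Wasserstein transform with local truncations is applied to Euclidean data. Up to rescaling and a distortion depending only on $n\ge2$, the finite subspaces obtained from data in $\mathbb R^n$ are precisely those of the Wasserstein space over $\mathbb R^{n-1}$. In particular, planar data always yield a metric within a constant factor of an $L^1$ metric. At the points where a planar dataset is doubling at the scale of the transform, three numbers per point determine the new distance up to a factor depending on the doubling constant: the mean shift and the local variance. A second iteration removes all these restrictions. After rescaling and discarding an arbitrarily small fraction of the data, the second transform of a planar point cloud can be any finite metric space, with distortion arbitrarily close to 1. For $N$ planar points, the worst-case Euclidean distortion has order $\sqrt{\log N}$ after one iteration and $\log N$ after two.

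## 1. Introduction

Optimal transport distances are usually more complicated than the ground distance from which they are built. The $\ell^1$-Wasserstein space over the line sits inside $L^1$, but the one over the plane admits no bi-Lipschitz embedding into $L^1$ (Naor & Schechtman, 2007; see also Gartland & Ostrovskii, 2026). Over Hamming cubes one finds metrics as far from Euclidean as their cardinality allows (Khot & Naor, 2006). Related universality phenomena appear in (Bourgain, 1986; Andoni et al., 2018).

The Wasserstein transform (WT) of Mémoli et al. (2019) brings these distances into data preprocessing. It restricts the data to a ball around each point, and replaces the distance between two points by the Wasserstein distance between their normalized restrictions. Its authors observe that the result dominates the distance produced by mean shift (MS), and they display iterated transforms of planar data in the plane by multidimensional scaling. This raises the question of how much more than MS the WT contains. Can the transform of a planar dataset be an arbitrary metric space?

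Table 1 summarizes our answer. One iteration is constrained because all the localized measures are restrictions of a single measure. This saves one dimension in general. It saves two on the *bulk* of the data, which consists of the points where the ball of half the radius holds a fixed fraction of the mass of the full ball. In the plane, what WT adds to MS on the bulk is, up to constant factors, a single number per point. After two iterations no constraint remains.

**Table 1. (Finite subspaces produced by the WT.)** Each entry has the same finite subspaces, up to rescaling and bounded distortion, as the transforms in question. The bounds depend only on the dimension and, for the bulk, on the fraction defining it. $\mathcal W(\mathbb R^k)$ is the $\ell^1$-Wasserstein space over $\mathbb R^k$.

| Data in | Iterations | All points | Bulk |
|---|---|---|---|
| $\mathbb R^2$ | 1 | $L^1$ | $\mathbb R^3$ |
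| $\mathbb R^3$ | 1 | $\mathcal W(\mathbb R^2)$ | $L^1$ |
| $\mathbb R^n$, $n\ge4$ | 1 | $\mathcal W(\mathbb R^{n-1})$ | $\mathcal W(\mathbb R^{n-2})$ |
| $\mathbb R^2$ | 2 | all metric spaces | all metric spaces |

The closest earlier results are lower bounds for the WT distance in terms of local means and, for the $\ell^2$ version, local covariances (Mémoli et al., 2019; Jin et al., extended version). Local covariances also underlie the Gaussian transform (Jin et al., 2020). We know of no earlier reverse inequality, and of no description of the range of the WT.

Our upper bounds also show that slicing loses only a constant factor on these measures. For general measures in a ball, the sliced distance controls the full one only in a Hölder sense (Bonnotte, 2013; Carlier et al., 2025). Linear comparisons are known when one measure is discrete, with constants or hypotheses depending on its atoms (Park & Slepčev, 2023; Niles-Weed & Shkrob, 2026). The comparison with hyperplane slices proved here holds for every compactly supported dataset, with a constant depending only on the dimension.

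## 2. Optimal Transport and Embedding Concepts

All measures below are compactly supported. For a signed measure $\mu$ of total mass zero on a (pseudo) metric space, put
$$\|\mu\|:=\sup\Big\{\int f\,d\mu:\ f\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich duality (Villani, 2003), the $\ell^1$-Wasserstein distance between probability measures is $W(\mu,\nu)=\|\mu-\nu\|$. We write $\mathcal W(\mathbb R^k)$ for the probability measures on $\mathbb R^k$ with this distance. Directly from the definition, every bounded Borel map $g:\mathbb R^n\to\mathbb R^n$ satisfies
$$\|\mu-g_\#\mu\|\le\int|z-g(z)|\,d|\mu|(z).\tag{1}$$

Let $\Pi_E$ be the orthogonal projection onto a subspace $E\subset\mathbb R^n$. The *$k$-sliced seminorm* is
$$S_k(\mu):=\int\|(\Pi_E)_\#\mu\|\,dE,$$
where $dE$ is the uniform probability measure on $k$-dimensional subspaces. Projections are 1-Lipschitz, so $S_1(\mu)\le S_k(\mu)\le\|\mu\|$.

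**Remark 2.1** (Slices control two moments). For a uniformly random unit vector $\theta$ one has $\mathbb E\langle z,\theta\rangle^2=|z|^2/n$, and hence $\mathbb E|\langle z,\theta\rangle|\ge|z|/n$. Testing each one-dimensional slice against a linear or a quadratic function gives
$$\Big|\int z\,d\mu\Big|\le nS_1(\mu),\qquad \Big|\int|z-x|^2\,d\mu\Big|\le 8nS_1(\mu),\tag{2}$$
where the second bound assumes that $\mu$ is supported within distance 4 of $x$.

Let $Z=\{z_1,\dots,z_k\}$ carry a metric $\rho$. Points $p_1,\dots,p_k$ of a pseudometric space $(Y,d)$ form a *$D$-copy* of $Z$ if, for some $\lambda>0$,
$$\lambda\rho(z_i,z_j)\le d(p_i,p_j)\le D\lambda\rho(z_i,z_j)\quad\text{for all }i,j.$$
We then say that $Z$ embeds into $Y$ with *distortion* $D$. The *Euclidean distortion* of $Z$ is the least such $D$ when $Y$ is a Hilbert space. When embedding a pseudometric space, we first identify points at distance zero.

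**Remark 2.2** (Slices as measures on $\mathbb R^k$). A finite family of probability measures with the distance $S_k(\mu-\nu)$ embeds isometrically into $\mathcal W(\mathbb R^k)$. Indeed, by Carathéodory's theorem, the average defining $S_k$ agrees on this family with a finite convex combination, over subspaces $E_i$. Identify each $E_i$ with $\mathbb R^k$, translate the projected supports for different $i$ far apart, and take the corresponding mixture of the projections. The Wasserstein distance between two such mixtures is the convex combination of the distances between the pieces. One inequality follows by combining couplings. For the other, normalize an optimal test function on each piece to vanish at a point of that piece. Together these form a 1-Lipschitz function once the pieces are far enough apart.

**Remark 2.3** (The line and Hamming cubes). On $\mathbb R$, $W$ is the $L^1$ distance between distribution functions. Conversely, every finite subset of $L^1$ is, after rescaling, isometric to a subset of a *weighted cube* $\{0,1\}^r$ with distance
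$$\rho_H(\omega,\omega')=\sum_{e=1}^r w_e|\omega_e-\omega'_e|,\qquad 0<w_e\le1$$
(Deza & Laurent, 1997). Divide $[-1,-\frac12]$ into $r$ equal intervals with midpoints $u_e$, and put
$$\xi_\omega:=\frac1{2r}\sum_{e=1}^r\big(\delta_{u_e-\omega_ew_e/(4r)}+\delta_{u_e+\omega_ew_e/(4r)}\big).$$
Comparing distribution functions on each interval gives the first of the following properties, and the other two are immediate:
$$W(\xi_\omega,\xi_{\omega'})=\frac{\rho_H(\omega,\omega')}{4r^2},\qquad \operatorname{mean}(\xi_\omega)=-\frac34,\qquad \xi_\omega\le\xi_{\mathbf 0}+\xi_{\mathbf 1}.\tag{3}$$
Thus $\mathcal W(\mathbb R)$ and $L^1$ have the same finite subspaces.

## 3. One Iteration of the Wasserstein Transform

**Setup and assumptions.** A dataset is a probability measure $\alpha$ on $\mathbb R^n$, $n\geq 2$, with compact support $X$. We fix $\varepsilon>0$, and $B_\varepsilon(x)$ denotes a closed ball. A *point cloud* with $N$ points is a dataset $\frac1N\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed.

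**Definition 1** (Mémoli et al., 2019). For $x\in X$ let $m_x:=\alpha|_{B_\varepsilon(x)}/\alpha(B_\varepsilon(x))$. The *first transform* of $\alpha$ is the pseudometric
$$d_1(x,y):=W(m_x,m_y)$$
on $X$. For a point cloud, the *second transform* $d_2$ is obtained by repeating the construction on $(X,d_1)$, with the same $\alpha$ and $\varepsilon$. Both the balls and the transport costs are then taken with respect to $d_1$.

We write $T(x):=\operatorname{mean}(m_x)$ for the mean shift of $x$, and $V(x):=\int|z-T(x)|^2\,dm_x(z)$ for the local variance.

**Definition 2.** For $0<\kappa\le1$, the *$\kappa$-bulk* of $\alpha$ is
$$X_\kappa:=\{x\in X:\ \alpha(B_{\varepsilon/2}(x))\ge\kappa\,\alpha(B_\varepsilon(x))\}.$$

**Remark 3.1** (The bulk is large). The stability theorem of Mémoli et al. (2019) assumes the $\Lambda$-doubling condition $\alpha(B_{r_1}(x))\le(r_1/r_2)^\Lambda\alpha(B_{r_2}(x))$ for $r_1\ge r_2>0$. Under this condition $X_\kappa=X$ for $\kappa=2^{-\Lambda}$. For an arbitrary dataset,
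$$\alpha(X\setminus X_\kappa)\le9^n\kappa.$$

*Proof.* Cover $B_\varepsilon(y)$ by at most $9^n$ balls $U$ of radius $\varepsilon/4$. For $x\in U$ we have $U\subset B_{\varepsilon/2}(x)$, so $\int_U\alpha(B_{\varepsilon/2}(x))^{-1}d\alpha(x)\le1$. Summing over $U$, integrating in $y$ and using Fubini's theorem gives $\int\alpha(B_\varepsilon(x))/\alpha(B_{\varepsilon/2}(x))\,d\alpha(x)\le9^n$. Markov's inequality finishes the proof. ∎

Our first result identifies what the WT adds to MS in the plane.

**Theorem 3.2** (Mean shift and one more coordinate). *Let $n=2$, and put*
$$\Delta(x,y):=|T(x)-T(y)|+\frac{|V(x)-V(y)|}{\varepsilon}.$$
*Then for all $x,y\in X_\kappa$,*
$$\frac15\,\Delta(x,y)\le d_1(x,y)\le\frac{170}{\kappa}\,\Delta(x,y).$$

Outside the bulk, or in higher dimensions, slices take the place of moments. Below, $C_n$ denotes a constant depending only on $n$.

**Theorem 3.3** (Slicing the transform).

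*(a) For all $x,y\in X$,*
$$S_{n-1}(m_x-m_y)\le d_1(x,y)\le C_n\,S_{n-1}(m_x-m_y).$$

*(b) If $n\ge3$, then for all $x,y\in X_\kappa$,*
$$S_{n-2}(m_x-m_y)\le d_1(x,y)\le \frac{C_n}{\kappa}\,S_{n-2}(m_x-m_y).$$

Combining this with Remarks 2.2 and 2.3 gives the remaining upper bounds in Table 1.

**Theorem 3.4** (Embedding the first transform). *Every finite subset of $(X,d_1)$ embeds into $\mathcal W(\mathbb R^{n-1})$ with distortion $C_n$. For $n\ge3$, every finite subset of $(X_\kappa,d_1)$ embeds into $\mathcal W(\mathbb R^{n-2})$ with distortion $C_n/\kappa$. In particular, first transforms of planar point clouds embed into $L^1$ with universally bounded distortion.*

### 3.1. The Proof of Theorem 3.2

By rescaling, we take $\varepsilon=1$ in all proofs from now on. We write $B_x:=B_1(x)$ and $M_x:=\alpha(B_x)$.

The difference of two localized measures changes sign across a sphere. We test it against a polynomial with the same sign pattern, in the spirit of the one-dimensional cut criterion of Karlin & Novikoff (1963). The resulting moment bounds the cost of moving the entire difference onto the zero set of the polynomial.

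**Lemma 3.5** (Collapsing onto a sphere). *Let $x\ne y$ be points of $X$ with $M_x\le M_y$. Put*
$$\mu:=m_x-m_y,\qquad q(z):=1-|z-x|^2,\qquad a:=|T(x)-T(y)|,\qquad b:=\int q\,d\mu.$$
*Then $\|\mu\|\le a+2$ and $b\ge0$. Moreover:*

*(i) there is a measure $\mu'$ of mass zero on $\partial B_x$ with $\|\mu-\mu'\|\le b$;*

*(ii) if $x\in X_\kappa$, there is a measure $\mu''$ of mass zero on a round $(n-2)$-sphere with $\|\mu-\mu''\|\le4a+16b/\kappa$.*

*Proof.* We have $W(m_x,\delta_{T(x)})\le\sqrt{V(x)}\le1$, and likewise for $y$. Hence $\|\mu\|\le a+2$.

Since $M_x\le M_y$, the measure $\mu$ is nonnegative on $B_x$ and nonpositive outside it. The function $q$ has the same signs, so
$$b=\int|q|\,d|\mu|.\tag{4}$$
Since $\operatorname{dist}(z,\partial B_x)=\big|1-|z-x|\big|\le|q(z)|$, applying (1) to a nearest point map onto $\partial B_x$ proves (i).

For (ii), note that $q\ge\frac34$ on $B_{1/2}(x)$. If $|x-y|>\frac32$, this ball misses $B_y$, and (4) gives $b\ge\frac34\kappa$. Then $\|\mu\|\le a+8b/(3\kappa)$, and we can take $\mu''=0$.

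Assume now that $s:=|x-y|/2\le\frac34$. Put $e:=(x-y)/|x-y|$ and $\ell(z):=\langle z-x,e\rangle+s$. The function $\ell$ vanishes on the bisector of $x$ and $y$, and $\Sigma:=\{q=\ell=0\}$ is a round $(n-2)$-sphere.

**Claim 1.** $\int|\ell|\,d|\mu|\le a+8b/(3\kappa)$.

*Proof of Claim 1.* Write
$$\mu=c\,m_x+\nu,\qquad c:=1-\frac{M_x}{M_y}\ge0,\qquad \nu:=\frac{(\mathbf 1_{B_x}-\mathbf 1_{B_y})\,\alpha}{M_y}.$$
Both $q$ and $\ell$ are nonnegative on $B_x\setminus B_y$ and nonpositive on $B_y\setminus B_x$. The statement for $q$ gives $b\ge c\int q\,dm_x\ge\frac34\kappa c$. The statement for $\ell$, together with $\ell\ge-1$ on $B_x$, gives
$$\int|\ell|\,d|\mu|\le\int\ell\,d\nu+c\int|\ell|\,dm_x=\int\ell\,d\mu+c\int(|\ell|-\ell)\,dm_x\le a+2c.$$
The claim follows. ∎

**Claim 2.** $\operatorname{dist}(z,\Sigma)\le5|q(z)|+4|\ell(z)|$ for all $z$.

*Proof of Claim 2.* Let $z'$ be a point of $\partial B_x$ nearest to $z$. Then $|z-z'|\le|q(z)|$ and $|\ell(z')|\le|\ell(z)|+|q(z)|$. Write $z'=x+ue+\sqrt{1-u^2}\,w$, where $w\perp e$ is a unit vector, so that $\ell(z')=u+s$. The point $x-se+\sqrt{1-s^2}\,w$ lies on $\Sigma$, and its distance from $z'$ is at most
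$$|u+s|+\frac{|u+s|\,|u-s|}{\sqrt{1-s^2}}\le(1+\sqrt7)\,|u+s|\le4|\ell(z')|.$$
The triangle inequality gives the claim. ∎

Let $\mu''$ be the image of $\mu$ under a Borel nearest point map onto $\Sigma$. By (1), (4) and the two claims,
$$\|\mu-\mu''\|\le5b+4a+\frac{32b}{3\kappa}\le4a+\frac{16b}{\kappa}.\qquad∎$$

*Proof of Theorem 3.2.* Testing against linear functions gives $|T(x)-T(y)|\le d_1(x,y)$. Let $(P,Q)$ and $(P',Q')$ be independent samples of an optimal coupling of $m_x$ and $m_y$. Then $V(x)=\frac12\mathbb E|P-P'|^2$ and $V(y)=\frac12\mathbb E|Q-Q'|^2$. Both $|P-P'|$ and $|Q-Q'|$ are at most 2, so
$$|V(x)-V(y)|\le2\,\mathbb E\big(|P-Q|+|P'-Q'|\big)=4d_1(x,y).$$
This proves the lower bound.

For the upper bound, assume $M_x\le M_y$ and use the notation of Lemma 3.5. If $|x-y|>3$, then $a>1$, and so $d_1(x,y)\le a+2\le3a$. Otherwise $|T(x)-x|\le1$ and $|T(y)-x|\le4$, which gives
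$$b=V(y)-V(x)+|T(y)-x|^2-|T(x)-x|^2\le|V(x)-V(y)|+5a\le5\Delta(x,y).$$
A 0-sphere consists of two points, so $\mu''$ is a multiple of a difference of two Dirac measures. Hence
$$\|\mu''\|=\Big|\int z\,d\mu''\Big|\le a+\|\mu-\mu''\|.$$
We conclude that $d_1(x,y)\le a+2\|\mu-\mu''\|\le9a+32b/\kappa\le170\,\Delta(x,y)/\kappa$. ∎

### 3.2. The Proof of Theorem 3.3

We need to know that $k$-dimensional slices suffice for measures on a $k$-sphere.

**Lemma 3.6.** *Let $1\le k\le n-1$, and let $\mu$ be a measure of mass zero on a round $k$-sphere in $\mathbb R^n$. Then $\|\mu\|\le C_nS_k(\mu)$.*

*Proof.* After translating and rescaling, the sphere has center 0 and radius 1.

Suppose first that $k=n-1$, and let $\sigma$ be the uniform probability measure on the sphere. Let $f$ be 1-Lipschitz on the sphere, normalized by $\int f\,d\sigma=0$, so that $|f|\le2$. For a unit vector $\theta$, define a function on the unit ball of $\theta^\perp$ by
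$$g_\theta(u):=t^n\big(f(u+t\theta)+f(u-t\theta)\big),\qquad t=\sqrt{1-|u|^2}.$$
In the open ball, the maps $u\mapsto t$ and $u\mapsto u\pm t\theta$ have derivatives of norm at most $1/t$. The local Lipschitz constant of $g_\theta$ is therefore at most $4nt^{n-2}+2t^{n-1}\le4n+2$. By continuity, $g_\theta$ is $(4n+2)$-Lipschitz on the closed ball.

Let $R_\theta$ be the reflection in $\theta^\perp$. For $z$ on the sphere,
$$g_\theta(\Pi_{\theta^\perp}z)=|\langle z,\theta\rangle|^n\big(f(z)+f(R_\theta z)\big).$$
Put $c_n:=\int|\langle z,\theta\rangle|^n\,d\sigma(\theta)$, which does not depend on $z$. We compute the law of $R_\theta z$ when $\theta$ has law $c_n^{-1}|\langle z,\theta\rangle|^n\,d\sigma(\theta)$.

The angle $\varphi\in[0,\pi/2]$ between $z$ and the line $\mathbb R\theta$ has density proportional to $\cos^n\varphi\,\sin^{n-2}\varphi$. The angle between $z$ and $R_\theta z$ is $\psi=\pi-2\varphi$, so it has density proportional to $(1-\cos\psi)\sin^{n-2}\psi$. The law of $R_\theta z$ is also invariant under the orthogonal maps fixing $z$. It is therefore $(1-\langle z,w\rangle)\,d\sigma(w)$. This yields the representation
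$$f(z)=\frac1{c_n}\int g_\theta(\Pi_{\theta^\perp}z)\,d\sigma(\theta)+\Big\langle z,\int wf(w)\,d\sigma(w)\Big\rangle.$$
Integrating against $\mu$ and using (2), we obtain
$$\int f\,d\mu\le\Big(\frac{4n+2}{c_n}+2n\Big)S_{n-1}(\mu).$$

Now let $k<n-1$, and let $H$ be the $(k+1)$-dimensional subspace containing the sphere. For almost every $k$-dimensional $E$, the subspace $F:=\Pi_HE$ has dimension $k$, and $\Pi_E|_F$ has smallest singular value $s(E)>0$. On $H$ we have $\Pi_E=\Pi_E\circ\Pi_F$, so
$$\|(\Pi_E)_\#\mu\|\ge s(E)\,\|(\Pi_F)_\#\mu\|.$$
An orthogonal map of $H$, extended by the identity on $H^\perp$, preserves both $s(E)$ and the law of $E$, and it rotates $F$. Averaging over these maps shows that $S_k(\mu)$ is at least $\int s(E)\,dE$ times the $k$-sliced seminorm of $\mu$ computed inside $H$. The first case, applied in $H$, finishes the proof. ∎

*Proof of Theorem 3.3.* The lower bounds hold for all measures. For the upper bounds, assume $M_x\le M_y$ and use the notation of Lemma 3.5. If $|x-y|>3$, then $\|\mu\|\le3a\le3nS_1(\mu)$. Otherwise $\mu$ is supported in $B_4(x)$, and (2) gives $a\le nS_1(\mu)$ and $b\le8nS_1(\mu)$. With $C$ the constant of Lemma 3.6,
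$$\|\mu\|\le C\,S_{n-1}(\mu')+\|\mu-\mu'\|\le C\,S_{n-1}(\mu)+(C+1)\,b.$$
This proves (a). The same computation with $\mu''$ gives
$$\|\mu\|\le C\,S_{n-2}(\mu)+(C+1)(4a+16b/\kappa),$$
which proves (b). ∎

## 4. Realizing Prescribed Geometries

We now show that the restrictions found in Section 3 are the only ones, up to bounded distortion, and that they disappear at the second iteration. Throughout, $0<\eta<1$ and $Z$ has at least two points.

**Definition 3.** A copy of $Z$ in a transform of a point cloud is *$\eta$-dominant* if its points have equal masses adding up to at least $1-\eta$, and their original Euclidean distances are at most $\varepsilon/2$.

Such a copy is all that remains after discarding at most a fraction $\eta$ of the data, and it lies in the bulk $X_{1-\eta}$.

**Theorem 4.1** (Converses for one iteration).

*(a) For $n\ge2$ and every finite $Z\subset\mathcal W(\mathbb R^{n-1})$, the first transform of some point cloud in $\mathbb R^n$ contains a $(1+\eta)$-copy of $Z$.*

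*(b) For $n\ge3$ and every finite $Z\subset\mathcal W(\mathbb R^{n-2})$, the first transform of some point cloud in $\mathbb R^n$ contains an $\eta$-dominant $(1+\eta)$-copy of $Z$.*

*(c) For every finite $Z\subset\mathbb R^3$, the first transform of some planar point cloud contains an $\eta$-dominant 4-copy of $Z$.*

**Remark 4.2** (Sharpness). Large three-dimensional grids do not embed into $\mathbb R^2$ with bounded distortion, so by (c) the three coordinates of Theorem 3.2 cannot be reduced to two. By (b) and Remark 2.3, the bulk of a dataset in $\mathbb R^3$ can be transformed into a Hamming cube of any dimension, so no fixed number of coordinates suffices there. By (a) and the theorem of Naor & Schechtman (2007), first transforms of point clouds in $\mathbb R^3$ have unbounded $L^1$ distortion.

**Theorem 4.3** (Universality of two iterations). *For every finite metric space $Z$, the second transform of some planar point cloud contains an $\eta$-dominant $(1+\eta)$-copy of $Z$.*

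**Theorem 4.4** (Euclidean distortion). *Let $D_j(N)$ be the supremum of the Euclidean distortion of $(X,d_j)$ over planar point clouds with at most $N$ points. As $N\to\infty$,*
$$D_1(N)=\Theta\big(\sqrt{\log N}\big),\qquad D_2(N)=\Theta(\log N).$$

**Remark 4.5** (The real line). Two dimensions are needed in Theorem 4.3. For a point cloud on $\mathbb R$, the measure $m_x-m_y$ changes sign at most once, so the two distribution functions are ordered and $d_1(x,y)=|T(x)-T(y)|$. Every iterate is therefore isometric to a subset of the line.

### 4.1. The Proof of Theorem 4.1

Normalizing $\alpha$ does not affect the transform. To specify a point cloud, it therefore suffices to give finitely many points with rational masses.

Nested restrictions of a measure produce running averages. The next lemma uses the fact that any sufficiently slowly varying sequence of measures is a sequence of running averages. For a measure $\nu$ on $\mathbb R^{n-1}$, write $\nu^h$ for its image under $u\mapsto(hu,0)\in\mathbb R^{n-1}\times\mathbb R$.

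**Lemma 4.6** (Stacks). *Let $\nu_1,\dots,\nu_L$ be finitely supported probability measures in the unit ball of $\mathbb R^{n-1}$, with $\nu_j\ge(1-1/L)\nu_{j-1}$ for $j\ge2$. Let $h>0$ satisfy $Lh^2\le\frac14$. Then*
$$\lambda_j:=j\nu_j-(j-1)\nu_{j-1}\qquad(\lambda_1:=\nu_1)$$
*are probability measures. Define the* stack *to be the measure consisting of*

- *$L$* layers*, the $i$-th being the image of $\lambda_i$ under $u\mapsto(hu,2ih^2)$, and*
- *$L$* readers *$c_j:=(0,(2j+1)h^2-1)$, each of mass $h^2$.*

*Its localized measures satisfy $W(m_{c_j},\nu_j^h)\le4Lh^2$.*

*Proof.* Each $\lambda_j$ has mass 1, and it is nonnegative because $(j-1)/j\le1-1/L$. The last coordinates of layer $i$ and of $c_j$ differ by $1+(2(i-j)-1)h^2$. For $i>j$ this exceeds 1. For $i\le j$ it lies in $(0,1-h^2]$, and the squared distance is at most $(1-h^2)^2+h^2<1$.

Hence $B_{c_j}$ contains exactly the readers and the first $j$ layers. The readers carry at most a fraction $Lh^2$ of its mass, so removing them changes $m_{c_j}$ by at most $2Lh^2$. Flattening the layers onto $\mathbb R^{n-1}\times\{0\}$ costs at most another $2Lh^2$. The result is $\nu_j^h$, since $\lambda_1+\dots+\lambda_j=j\nu_j$. ∎

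*Proof of Theorem 4.1.* Here $h$ is a small rational number, and implied constants may depend on $Z$. We may assume that $\eta$ is rational. In (a) and (b), by approximation and rescaling, we may also assume that $Z=\{\mu_1,\dots,\mu_k\}$ consists of finitely supported measures in the unit ball with rational weights.

(a) Put $\nu_j:=(1-\tau)\frac1k\sum_i\mu_i+\tau\mu_j$. For a small rational $\tau>0$, these measures satisfy the hypothesis of Lemma 4.6 with $L=k$. The readers of the stack then satisfy
$$d_1(c_i,c_j)=h\tau\,W(\mu_i,\mu_j)+O(h^2),$$
which suffices for small $h$.

(b) Write $\mathbb R^n=\mathbb R\times\mathbb R^{n-2}\times\mathbb R$. Put mass $(1-\eta)/k$ at each point $p_j:=(jh^2,0,0)$. Add the measures $\frac\eta k\hat\mu_j$, where $\hat\mu_j$ is the image of $\mu_j$ under
$$u\mapsto\big(jh^2,\ hu,\ \sqrt{1-h^2|u|^2}\big).$$
The support of $\hat\mu_j$ lies at distance $\sqrt{1+(i-j)^2h^4}$ from $p_i$. So $B_{p_j}$ contains all the $p_i$ and the support of $\hat\mu_j$, and nothing else. Thus $m_{p_i}-m_{p_j}=c\,(\hat\mu_i-\hat\mu_j)$ for a constant $c>0$ independent of $i,j,h$, and
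$$d_1(p_i,p_j)=c\,\big(hW(\mu_i,\mu_j)+O(h^2)\big).$$

(c) After a translation and a small perturbation, the points $z_j=(u_j,v_j,w_j)$ of $Z$ have positive rational coordinates. Order them so that $0=:w_0\le w_1\le\dots\le w_k$. For each $j$, put

- mass $1/k$ at $p_j:=(jh^2,0)$,
- masses $hu_j$ and $hv_j$ at $(jh^2,1)$ and $(jh^2,-1)$, respectively,
- mass $h(w_j-w_{j-1})$ at $(1+jh^2,0)$.

The ball $B_{p_j}$ contains all points of the first kind, those of the second kind with index $j$, and those of the third kind with index at most $j$. Hence $d_1(p_i,p_j)=h\,\mathcal N(z_i-z_j)+O(h^2)$, where
$$\mathcal N(u,v,w):=\big\|u(\delta_{(0,1)}-\delta_0)+v(\delta_{(0,-1)}-\delta_0)+w(\delta_{(1,0)}-\delta_0)\big\|.$$
The norm $\mathcal N$ is at most the $\ell^1$ norm. It is at least the $\ell^\infty$ norm, as one sees by testing against $\max\{1-|z-e|,0\}$ for each of the three unit vectors $e$ involved. So it lies between $1/\sqrt3$ and $\sqrt3$ times the Euclidean norm, and small $h$ gives an $\eta$-dominant 4-copy. ∎

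### 4.2. The Proofs of Theorems 4.3 and 4.4

A stack turns planar data into a Hamming cube in one iteration. The next proposition makes the second iteration compute Wasserstein distances over that cube.

**Proposition 4.7.** *There is an absolute constant $C_0$ with the following property. Let $U_1,\dots,U_k$, $k\ge2$, be distinct subsets of equal cardinality of a weighted cube $\{0,1\}^r$. Let $Z$ be the space of uniform probability measures on these sets, with the Wasserstein distance induced by $\rho_H$, and let $\rho_0$ be its smallest nonzero distance. Put $L:=k|U_1|$, and let $K$ be an integer with*
$$K\ge C_0\max\{L,\ r,\ 1/\eta,\ 1/\rho_0\}.$$
*Then there is a planar point cloud with at most $K^{44}$ points whose second transform contains an $\eta$-dominant $(1+\eta)$-copy of $Z$. If all $w_e=1$ and the $U_i$ partition the cube, then its first transform contains a 2-copy of the cube.*

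We apply it to the cosets of a subgroup of the cube. The use of uniform measures on cosets to realize quotient metrics is due to Khot & Naor (2006, Lemma 3.6).

*Proof of Theorem 4.3.* Rescale $Z=\{z_1,\dots,z_k\}$ to have diameter 1. Index the coordinates of the cube by the pairs $e=\{z_i,z_j\}$, with $w_e:=\rho(z_i,z_j)$. A point of the cube is then a graph on $Z$. Let $U_i$ consist of the graphs whose set of odd-degree vertices is the symmetric difference $\{z_1\}\triangle\{z_i\}$.

Toggling the edge $\{z_i,z_j\}$ is a bijection $U_i\to U_j$ which moves every point by $\rho(z_i,z_j)$. Conversely, the symmetric difference of a graph in $U_i$ and a graph in $U_j$ has odd degree exactly at $z_i$ and $z_j$. It therefore contains a path joining them, and has weight at least $\rho(z_i,z_j)$. So the uniform measures on the $U_i$ form an isometric copy of $Z$, and Proposition 4.7 applies. ∎

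*Proof of Theorem 4.4.* Every $N$-point subset of $L^1$ has Euclidean distortion $O(\sqrt{\log N})$ (Chang et al., 2024), and every $N$-point metric space has Euclidean distortion $O(\log N)$ (Bourgain, 1985). Together with Theorem 3.4, these give the upper bounds.

For the lower bounds we use two facts about the unweighted cube $\{0,1\}^r$. Its Euclidean distortion is $\sqrt r$ (Enflo, 1969). For all large $r$, it also has a subgroup such that the uniform measures on the cosets, with the Wasserstein distance, require distortion $\Omega(r)$ in $L^1$, and hence in Hilbert space (Khot & Naor, 2006, proof of Corollary 3.5 and Lemma 3.6).

Apply Proposition 4.7 to these cosets with $\eta=\frac12$. Here $L=2^r$ and $\rho_0\ge1$, so we obtain a cloud with $2^{O(r)}$ points. Its first and second transforms have Euclidean distortion $\Omega(\sqrt r)$ and $\Omega(r)$, respectively. Taking $r$ to be a small multiple of $\log N$ finishes the proof. ∎

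### 4.3. The Proof of Proposition 4.7

The cloud will have one reader for each pair $(i,\omega)$ with $\omega\in U_i$, and $k$ heavy points $p_j$ called *probes*. We arrange that the $d_1$-distance from $p_j$ to a reader is slightly below 1 when $i=j$, and slightly above 1 otherwise.

All implied constants in this proof are absolute, and $C_0$ is taken large in comparison with them. Put
$$\delta:=K^{-6},\qquad h:=K^{-7},\qquad t_i:=\frac1K+i\delta\quad(1\le i\le k).$$
Note that $Lh^2\le h\delta/C_0$.

**The measures to be stacked.** With $\xi_\omega$ as in Remark 2.3, define probability measures on $[-1,1]$ by
$$\zeta_\omega:=\Big(1-\frac1K\Big)\frac{\xi_{\mathbf 0}+\xi_{\mathbf 1}}2+\frac1K\,\xi_\omega,\qquad 
\nu_{i,\omega}:=t_i\,\delta_{1/2}+\Big(\frac12-t_i\Big)\delta_{-1/2}+\frac12\,\zeta_\omega\quad(\omega\in U_i).$$
By (3), $\zeta_\omega\ge(1-2/K)\zeta_{\omega'}$ for all $\omega,\omega'$. Since $|t_i-t_{i'}|\le K^{-5}$, the same inequality holds between any two of the $L$ measures $\nu_{i,\omega}$. So they satisfy the hypothesis of Lemma 4.6 in any order. Again by (3),
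$$\operatorname{mean}(\nu_{i,\omega})=t_i-\frac58,\qquad W(\nu_{i,\omega},\nu_{i',\omega'})=\frac{\rho_H(\omega,\omega')}{8Kr^2}+O(K^{-5}).\tag{5}$$

**The point cloud.** Let
$$\gamma:=\frac58-\frac\delta2,\qquad v_\pm:=\Big(\pm\frac12,\ \sqrt{\tfrac34+\gamma h}\Big),\qquad v_0:=\Big(0,\frac12\Big).$$
Thus $0,v_-,v_+$ form a nearly equilateral triangle with $|v_+-v_-|=1$, and $v_0$ is within $\frac23$ of all three vertices. The cloud consists of:

- the probes $p_j:=v_-+((2j+1)h^2,0)$ for $1\le j\le k$, each of mass $1/k$;
- *markers* at $v_++(2ih^2,0)$ for $1\le i\le k$, with masses chosen so that the first $j$ markers have total mass $h^2\lfloor h^{-2}\,t_j/(1-t_j)\rfloor$;
- an *anchor* of mass $h^2$ at $v_0$;
- the stack of the measures $\nu_{i,\omega}$, with all masses multiplied by $h^4$. We call its readers $c_{i,\omega}$.

All masses are multiples of $1/(8rkK^{42})$ and their sum is at most 2, so the cloud has at most $16rkK^{42}\le K^{44}$ points. The probes have total mass 1, and the rest has mass $O(1/K)$. So the probes meet the requirements of Definition 3.

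**The first iteration.** The readers lie near $(0,-1)$, so their balls contain only points of the stack. Lemma 4.6 gives $W(m_{c_{i,\omega}},\nu^h_{i,\omega})=O(Lh^2)$, and with (5) we obtain
$$d_1(c_{i,\omega},c_{i',\omega'})=\frac{h}{8Kr^2}\Big(\rho_H(\omega,\omega')+O(K^{-2})\Big).\tag{6}$$
This proves the last assertion of the proposition.

The ball $B_{p_j}$ contains all probes, exactly the first $j$ markers, and other points of total mass $O(h^2)$. Hence
$$W(m_{p_j},\beta_j)=O(Lh^2),\qquad\text{where }\ \beta_j:=(1-t_j)\,\delta_{v_-}+t_j\,\delta_{v_+}.\tag{7}$$

**Claim 3.** *If a point $x$ of the cloud is not a reader, then $d_1(p_j,x)<1$ for every $j$.*

*Proof of Claim 3.* The ball $B_x$ contains the anchor, of mass $h^2$, while the whole stack has mass $O(Lh^4)$. So $m_x$ is within $O(Lh^2)$ of a probability measure on $\{v_-,v_+,v_0\}$. The average distances from these three points to $\beta_j$ are $t_j$, $1-t_j$ and at most $\frac23$, respectively. The product coupling and (7) give $d_1(p_j,x)\le1-1/K+O(Lh^2)<1$. ∎

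**Claim 4.** *We have $d_1(p_j,c_{i,\omega})\le1$ if and only if $i=j$.*

*Proof of Claim 4.* For $|s|\le1$,
$$|(hs,0)-v_\pm|=1+\frac h2(\gamma\mp s)+O(h^2).$$
A coupling of $\nu^h_{i,\omega}$ and $\beta_j$ amounts to choosing the part $\nu'\le\nu_{i,\omega}$, of mass $t_j$, that is sent to $v_+$. Its cost is
$$1+\frac h2\Big(\gamma+\operatorname{mean}(\nu_{i,\omega})-2\int s\,d\nu'(s)\Big)+O(h^2).$$
The integral is largest when $\nu'$ takes as much mass as possible from the point $\frac12$ and the remainder from $-\frac12$. This is feasible because $t_j\le\frac12$, and it gives $2\int s\,d\nu'=t_i-|t_i-t_j|$. By (5), (7) and the choice of $\gamma$,
$$d_1(p_j,c_{i,\omega})=1+\frac{h\delta}2\Big(|i-j|-\frac12\Big)+O(Lh^2).$$
Since $Lh^2\le h\delta/C_0$, the error is smaller than $h\delta/4$, and the claim follows. ∎

**The second iteration.** By Claims 3 and 4, the unit $d_1$-ball about $p_j$ consists of all points other than the readers, together with the readers $c_{j,\omega}$ for $\omega\in U_j$. Its mass $M$ does not depend on $j$. Let $\chi_j$ be the uniform probability measure on these readers. The common part cancels in the difference of two localized measures, so Kantorovich duality on $(X,d_1)$ gives
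$$d_2(p_i,p_j)=\frac{|U_1|\,h^6}{M}\;W^{d_1}(\chi_i,\chi_j).$$
Applying (6) to every coupling of $\chi_i$ and $\chi_j$, we find
$$d_2(p_i,p_j)=\frac{|U_1|\,h^7}{8MKr^2}\Big(\rho(z_i,z_j)+O(K^{-2})\Big),$$
where $\rho$ is the metric of $Z$. Finally $K^{-2}\le\eta\rho_0/C_0^2$, so the probes form a $(1+\eta)$-copy of $Z$. ∎

## 5. Conclusions

We described, up to bounded distortion, the finite metric spaces that one iteration of the WT produces from Euclidean data, both in general and on the bulk. On the bulk of a planar dataset, local means and variances approximate the transform within a factor $O(1/\kappa)$, without solving any transport problem. After two iterations, planar data can approximate an arbitrary finite metric space, so no comparable guarantee holds for a Euclidean picture of the output.

The constants have not been optimized. The examples of Section 4 are worst-case atomic datasets: they do not satisfy the $\Lambda$-doubling condition at all scales, and the copies they contain are very small compared with $\varepsilon$. We do not know whether two iterations remain universal under that condition with $\Lambda$ fixed. Our proofs also use the $\ell^1$ cost and the sign pattern of local truncations, and we leave open the range of the transform for $p>1$ and for other localization operators.
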